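# Stochastic approximation with nearly instance-optimal regret for uncapacitated multinomial logit assortment optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who learns the best assortment under the uncapacitated multinomial logit model. Peeters and den Boer (2022) proved that stochastic approximation has regret $O(\sqrt T)$ after $T$ periods, provided that it is tuned to a lower bound $p_0$ on the no-purchase probability. We add a self-adjusting drift to their recursion. The resulting policy needs neither $p_0$ nor $T$, and keeps the $O(\sqrt T)$ guarantee with a universal constant. On every instance, its regret is at most $O(\log T)$ times one plus the regret of a seller who only has to distinguish that instance from its hardest alternative. No policy can improve this logarithmic factor. The same policy is minimax optimal up to universal constants on two classes of instances. If the revenue gap is $\delta$, the optimal regret is of order $\delta^{-1}\log(e+\min\{T\delta^2,1/p_0\})$. For $N$ evenly spread products, it is of order $\log T+\sqrt T/N$.

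**Keywords:** assortment optimization, instance optimality, multinomial logit model, stochastic approximation

## 1 | INTRODUCTION

A seller who does not know the preferences of customers has to learn from sales which products to offer. Under the multinomial logit (MNL) model without a capacity constraint, this amounts to learning one number: it is optimal to offer the products whose revenue is at least the optimal expected revenue. The worst-case cost of learning this number is of order $\sqrt T$.

The worst case says little about a given catalog. It arises when a popular product lies almost exactly at the optimal threshold. If the products near the threshold are unpopular, or if there are none, learning should be much cheaper. In this article we determine the cost of learning for every instance, and show that a simple recursion adapts to it.

### 1.1 | Literature review

The optimality of revenue-ordered assortments is due to Talluri and van Ryzin (2004). Chen et al. (2021) show that the minimax regret is $\Theta(\sqrt T)$, using a trisection policy that knows the horizon and needs no assumption on the preferences. Peeters and den Boer (2022, theorem 1) obtain the same rate with an anytime Robbins–Monro policy. Its parameters and its regret bound grow with $1/p_0$. For a continuum of products with smooth, bounded preferences, Peeters et al. (2021) prove that the optimal rate is $\log T$.

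Gap-dependent bounds have mostly been derived for the capacitated model (Rusmevichientong et al., 2010; Sauré & Zeevi, 2013). For preference parameters at most one, Agrawal et al. (2019) obtain regret $O(N^2\log(NT)/\delta)$, where $\delta$ is the gap to the second-best assortment. Yang (2021) obtains $O(\sum_{i\notin S^*}K\delta_i^{-1}\log T)$, with capacity $K$, optimal assortment $S^*$ and product gaps $\delta_i$. The logarithmic term of Sauré and Zeevi (2013) counts only potentially optimal products outside $S^*$, which already points to bounded regret on a fixed, well-separated uncapacitated instance. Chen et al. (2021, section 9 of the preprint) pose instance-optimal bounds for the uncapacitated model as an open problem.

They suggest a benchmark in which the preferences are known up to a permutation. We use instead the *hardest local alternative* of Cai and Low (2015). This benchmark was brought to stochastic convex optimization by Zhu et al. (2016), and a related one is used for dynamic pricing by Dai et al. (2026).

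Tuning a stochastic approximation scheme from its own trajectory is an old idea; see Kesten (1958), Plakhov and Cruz (2005), and Ivgi et al. (2023). These authors adapt the step size. Our step sizes are deterministic, and we adapt a one-sided drift.

### 1.2 | Contributions and outline

We associate with each instance an explicit sequence $\psi_t\le 2/\sqrt t$ and prove the following, with universal constants.

- One anytime policy has regret $O(\sum_{t\le T}\psi_t)$ on every instance (Theorem 1).
- For every instance, a seller who faces only that instance and one suitable alternative incurs regret $\Omega(t\psi_t)-O(1)$ by time $t$ (Theorem 2).
- The two bounds differ by at most a logarithmic factor, and such a factor is unavoidable (Corollary 2 and Theorem 4).
- The upper bound is sharp up to a constant for separated instances and for evenly spread catalogs (Theorems 3 and 4).

An anytime $O(\sqrt T)$ bound without $p_0$ also follows by restarting the policy of Chen et al. (2021) on doubling horizons. Our contribution is the guarantee for each instance, together with its optimality. Our constants are large, and we make no claim about numerical performance.

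Section 2 gives the model, Section 3 the policy and the general bounds, and Section 4 the two classes. The proofs are in the Appendix.

## 2 | MODEL

There are $N$ products with known revenues $0<w_1<\dots<w_N\le1$ and an unknown preference vector $v\in[0,\infty)^N$. The no-purchase option has $w_0=0$ and $v_0=1$. For $S\subseteq[N]:=\{1,\dots,N\}$, let $V(S):=1+\sum_{i\in S}v_i$.

In period $t$ the seller offers $S_t\subseteq[N]$ and observes $Y_t$, which equals $i\in S_t\cup\{0\}$ with probability $v_i/V(S_t)$. The expected revenue, the optimal revenue, and the loss are

$$r(S,v):=\frac{\sum_{i\in S}v_iw_i}{V(S)},\qquad \rho^*:=\max_S r(S,v),\qquad \ell(S):=\rho^*-r(S,v).$$

A policy $\pi$ selects $S_t$ from the history, possibly at random. Its regret is

$$\Delta_\pi(T,v):=\sum_{t=1}^T\mathbb E[\ell(S_t)].$$

We place no restriction on $v$. For given revenues, the *local minimax regret* at $v$ is

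$$\Delta^*(T,v):=\sup_{v'\in[0,\infty)^N}\ \inf_\pi\ \max\{\Delta_\pi(T,v),\Delta_\pi(T,v')\}.$$

The policy in this infimum may depend on $v$, $v'$ and $T$. It only has to find out which of two known vectors is the true one.

We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and $\|X\|:=(\mathbb E X^4)^{1/4}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend at most on the policy parameter $\alpha$ below, which can be fixed at $2^{15}$.

## 3 | ASSORTMENT OPTIMIZATION

We first collect the structure of the static problem. For $\rho\in\mathbb R$, let $S_\rho:=\{i\in[N]:w_i\ge\rho\}$. For real $z$ we abbreviate

$$V(z):=V(S_{\rho^*+z}),\qquad \ell(z):=\ell(S_{\rho^*+z}).$$

The quantity $V(S)(r(S,v)-\rho)=\sum_{i\in S}v_i(w_i-\rho)-\rho$ is maximized by $S=S_\rho$. The maximum vanishes at $\rho^*$, and is continuous and piecewise linear in $\rho$ with slope $-V(S_\rho)$. Hence $S_{\rho^*}$ is optimal, $\sum_{i\in[N]}v_i(w_i-\rho^*)^+=\rho^*$, and

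$$V(S)\ell(S)=\sum_{i\in S\triangle S_{\rho^*}}v_i|w_i-\rho^*|,\tag{1}$$

$$\min_S V(S)(z+\ell(S))=V(z)(z+\ell(z))=\int_0^zV(s)\,ds.\tag{2}$$

By (2), $\ell(z)=\int_0^z(V(s)/V(z)-1)\,ds$. Thus $\ell(x)$ and $\ell(-x)$ are nondecreasing in $x\ge0$, and $\ell(-x)\le x$.

Next, define

$$g(z):=\Big|\int_0^zV(s)\,ds\Big|,\qquad \Sigma:=(\rho^*)^2+\sum_{i\in S_{\rho^*}}v_i(w_i-\rho^*)^2.$$

These measure the signal and the noise in the sales data. We have $\Sigma\le(\rho^*)^2+(1-\rho^*)\rho^*=\rho^*$. The function $g$ is concave on $[0,\infty)$, and

$$x\le g(x)\le xV(0)\le g(-x)\le xV(-x),\qquad x\ge0.\tag{3}$$

For real $t>0$, let the *critical radii* $\varepsilon_t^+$ and $\varepsilon_t^-$ be the unique positive solutions of

$$t\,\varepsilon_t^\pm=1+\frac{\Sigma}{g(\pm\varepsilon_t^\pm)}.\tag{4}$$

Informally, thresholds between $\rho^*-\varepsilon_t^-$ and $\rho^*+\varepsilon_t^+$ are still plausible after $t$ periods. Both radii decrease in $t$, and $t\varepsilon_t^\pm$ is nondecreasing. By (3),

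$$1/t\le\varepsilon_t^-\le\varepsilon_t^+\le1/t+\sqrt{\rho^*/t}.\tag{5}$$

Our measure of difficulty is

$$\psi_t:=\max\{f^-(\varepsilon_t^-),f^+(\varepsilon_t^+)\},\qquad\text{where } f^\pm(x):=\min\{x,\ell(\pm x)\}.$$

It is nonincreasing in $t$.

### 3.1 | A policy for incomplete information

Peeters and den Boer (2022) move a threshold $\rho_t$ in the direction $w_{Y_t}-\rho_t$. At $\rho_t=\rho^*+z$ this direction has mean $-z-\ell(z)$. Above $\rho^*$ the threshold is therefore pulled down at rate at least $z$. Below $\rho^*$ the upward pull is nonnegative but can be arbitrarily weak, which is why their policy needs $p_0$. We supply the missing pull by a drift.

> **Drifted stochastic approximation policy DSAP($\alpha$)**
>
> 1. **Initialization.** Choose $\rho_1\in[0,1]$. Set $b_0:=1$, $k:=0$ and $t:=1$.
> 2. **Stage $k$.** Repeat $\alpha2^k$ times: offer $S_t:=S_{\rho_t}$, set
> $$\rho_{t+1}:=\rho_t+2^{-k}\,(w_{Y_t}-\rho_t+b_k),$$
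> and increase $t$ by one.
> 3. **Drift update.** Let $D_k$ be the largest minus the smallest threshold of stage $k$. Set
> $$b_{k+1}:=\frac{b_k+D_k}{16}+2^{-k-1},$$
> increase $k$ by one, and return to 2.

The thresholds of a stage include its initial and its final value. If the threshold stays below $\rho^*$, nothing opposes the drift, so the range tends to be large and the drift grows. Above $\rho^*$ the downward pull limits the range, and an excessive drift shrinks. The policy stores a constant number of scalars and uses only realized revenues.

### 3.2 | Regret upper bound

**Theorem 1.** *Let $\pi$ be DSAP($\alpha$) with integer $\alpha\ge2^{15}$. There is a constant $\overline C$, depending only on $\alpha$, such that for all $N$, all revenues, all $v\in[0,\infty)^N$ and all $T\in\mathbb N$,*

$$\Delta_\pi(T,v)\le\overline C\sum_{t=1}^T\psi_t.$$

The proof has three steps. First we bound how far the threshold falls below its target. Let $L_k$ be the largest value of $(\rho^*-\rho)^+$ over the thresholds $\rho$ of stage $k$.

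**Lemma 1.** *For all $k\ge0$, $\|L_k\|\le C\varepsilon^-_{2^k}$.*

Above $\rho^*$ a bound on the distance is not enough, since a slightly high threshold can remove a dominant product. The second step therefore also controls the loss.

**Lemma 2.** *For every $k\ge0$ there is a random variable $Z_k\ge0$ with $\|Z_k\|\le C\varepsilon^+_{2^k}$ such that all thresholds of stage $k$ are at most $\rho^*+Z_k$, and the average loss in stage $k$ is at most $Z_k$.*

Because $\ell$ is discontinuous, constants in these two lemmas cannot simply be pulled out of $f^\pm$. The third step trades them for a change of time.

**Lemma 3.** *For both signs, all $t>0$ and all $M\ge1$, $f^\pm(M\varepsilon_t^\pm)\le2M\,\psi_{t/(2M^2)}$.*

By (5) and $\ell\le\rho^*$, we have $\psi_t\le\min\{\rho^*,1/t\}+\sqrt{\rho^*/t}\le2\sqrt{\rho^*/t}$. By (1), $\ell(z)=0$ for $z$ near zero, so $\psi_t=0$ for large $t$. This gives the following strengthening of theorem 1 of Peeters and den Boer (2022).

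**Corollary 1.** *For every instance, the policy of Theorem 1 satisfies $\Delta_\pi(T,v)\le4\overline C\sqrt{\rho^*T}$ for all $T$, and $\sup_T\Delta_\pi(T,v)<\infty$. The optimal assortment need not be unique.*

**Remark 1.** No fixed tuning of the undrifted policy SAP($\alpha,\beta$) of Peeters and den Boer has a uniform $O(\sqrt T)$ bound. Take $w=(1/4,1)$ and $v=(T^2,1)$, so that $\rho^*=1/2$. With probability bounded below independently of $T$, a bounded initial run of no-purchases brings the threshold to $1/4$ or less. It stays there until product 2 is sold, which has probability at most $1/T$ within the horizon. The loss per period then tends to $1/4$, so the regret is linear in $T$.

### 3.3 | Regret lower bound

We now show that $\psi_t$ also limits what any policy can do, at every instance.

**Theorem 2.** *Fix any revenues, any $v$, and any $t\in\mathbb N$ with $t\psi_t\ge15$. There is a vector $v'$ with $v_i/3\le v_i'\le3v_i$ for all $i$ such that every policy $\pi$ satisfies*

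$$\max\{\Delta_\pi(t,v),\Delta_\pi(t,v')\}\ge\frac{t\psi_t}{5064}.$$

The proof has two steps. First we construct $v'$. Choose a sign that attains the maximum in $\psi_t$, and write $\varepsilon:=\varepsilon_t^\pm$ and $\gamma:=g(\pm\varepsilon)$. Put

$$\phi_0:=-\rho^*,\qquad \phi_i:=(w_i-\rho^*)^+\ \ (i\in[N]),\qquad \lambda:=\pm\frac{7\gamma}{\Sigma}=\pm\frac7{t\varepsilon-1}.$$

Since $t\varepsilon\ge t\psi_t\ge15$, we have $\Sigma>0$ and $|\lambda|\le1/2$. Define

$$\tilde v_i:=v_i(1+\lambda\phi_i)\ \ (0\le i\le N),\qquad v_i':=\tilde v_i/\tilde v_0.$$

Let $\ell'$ be the loss under $v'$. With $P$ and $P'$ the choice probabilities under $v$ and $v'$, let

$$\chi^2(S):=\sum_{i:\,P(i|S)>0}\frac{(P'(i|S)-P(i|S))^2}{P(i|S)}.$$

**Lemma 4.** *For every $S\subseteq[N]$,*

$$\ell(S)+\ell'(S)\ge\frac{\psi_t}6\max\Big\{1,\frac{t\,\chi^2(S)}{210}\Big\}.$$

Thus every assortment, revenue-ordered or not, is costly under one of the two vectors, and informative assortments cost proportionally more. In the second step we follow the posterior variance of a Bayesian seller, who must pay either for remaining uncertain or for removing the uncertainty.

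Theorem 2 gives $t\psi_t\le15+5064\,\Delta^*(t,v)$ for all $t\in\mathbb N$. Together with Theorem 1, this yields the following.

**Corollary 2.** *For every instance and every $T$, the policy of Theorem 1 satisfies*

$$\Delta_\pi(T,v)\le C\sum_{t=1}^T\frac{1+\Delta^*(t,v)}t\le C(1+\log T)\big(1+\Delta^*(T,v)\big).$$

## 4 | TWO SCENARIOS

We evaluate the bound of Theorem 1 on two classes. The policy is the same in both and is not told which class it faces. The lower bounds hold even for policies that know the class and the horizon.

**Scenario 1.** Let $\delta,p_0\in(0,1/8]$. The number of products and the revenues are arbitrary, $1/V([N])\ge p_0$, and every assortment $S_\rho$ has loss either zero or at least $\delta$.

**Scenario 2.** Let $N\ge2$, $w_i=i/N$, and $v_i\le24/N$ for all $i\in[N]$. This resembles the catalogs simulated by Peeters and den Boer (2022), whose preference parameters are also of order $1/N$.

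### 4.1 | Results

**Theorem 3.** *Let $T\ge1/\delta^2$. On every instance of Scenario 1, the policy of Theorem 1 has regret at most*

$$\frac C\delta\log\Big(e+\min\Big\{T\delta^2,\frac1{p_0}\Big\}\Big).$$

*For $w=(1/2,1)$, every policy has regret at least a universal constant times this quantity on some instance of Scenario 1.*

A small no-purchase probability therefore costs only a factor $\log(1/p_0)$ in the long run, and this factor is necessary.

**Theorem 4.** *Let $T\ge2$ and consider Scenario 2.*

*(i) The policy of Theorem 1 has regret at most $C(\log T+\sqrt T/N)$ on every instance.*

*(ii) Every policy has regret at least $c(\log T+\sqrt T/N)$ on some instance.*

*(iii) If $N\ge\sqrt T$, then $\Delta^*(T,v)\le C$ on every instance.*

Parts (i) and (ii) connect the $\sqrt T$ rate of the discrete model with the $\log T$ rate of the continuous model of Peeters et al. (2021). In this scenario a larger catalog is easier to learn. Parts (ii) and (iii) show that no policy satisfies Corollary 2 with $o(\log T)$ in place of $\log T$.

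## APPENDIX A: PROOFS OF THE RESULTS IN SECTION 3.2

Within stage $k$ we write $a=2^{-k}$, $n=\alpha/a$, $b=b_k$, $D=D_k$ and $L=L_k$. In this appendix a prime marks the corresponding quantity of stage $k+1$.

By induction, all thresholds lie in $[0,2]$ and $a\le b\le1$. One step thus moves the threshold by at most $2a$. Let $z_0,\dots,z_n$ be the thresholds of the stage minus $\rho^*$. Then

$$z_{s+1}=z_s+a\big(b-z_s-\ell(z_s)+\eta_s\big),\tag{A1}$$

where $\eta_s$ is the realized minus the expected revenue. The $\eta_s$ are martingale differences with $|\eta_s|\le1$. Bounding the variance by the second moment about $\rho^*$, and using $z_s\ge-1$, we get

$$\mathbb E[\eta_s^2\mid\text{past}]\le\frac{\Sigma}{V(z_s)}+(z_s^-)^2\le\frac{\Sigma}{V(z_s)}+z_s^-.\tag{A2}$$

We use the following consequence of Burkholder (1973, theorem 21.1). If a martingale $(M_s)$ has increments bounded by one, and $Q$ is the sum of their conditional variances, then

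$$\Big\|\max_{j\le s}|M_s-M_j|\Big\|\le C\big(1+\|Q\|^{1/2}\big).\tag{A3}$$

Here the maximum is over both $j$ and $s$.

**Proof of Lemma 1.** Fix $x\ge0$, the same for all stages. Put $y_s:=z_s+x$ and $\sigma^2:=x+\Sigma/V(-x)$. Whenever $y_s\le0$, we have $-z_s-\ell(z_s)\ge0$, and the conditional variance in (A2) is at most $\sigma^2+y_s^-$. Define

$$u:=y_0^-,\qquad H:=\frac{u^2}b,\qquad \zeta:=2a+a\max_{0\le j\le s\le n}\Big|\sum_{i=j}^{s-1}\eta_i\mathbf 1\{y_i\le0\}\Big|.$$

We show that $\|u\|+\|H\|$ contracts from stage to stage.

*Step 1: the depth.* Suppose $y_s<0$, and let $j$ be the smallest index with $y_j,\dots,y_s\le0$. By (A1),

$$y_s\ge y_j+(s-j)ab-(\zeta-2a).$$

If $j>0$, then $y_j>-2a$ and hence $y_s\ge-\zeta$. If $j=0$, then $y_j=-u$. In all cases,

$$y_s^-\le(u-sab)^++\zeta.\tag{A4}$$

Taking $s=n$ and using $u-\alpha b\le u^2/(4\alpha b)$ gives

$$u'\le\frac H{4\alpha}+\zeta.\tag{A5}$$

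*Step 2: the drift.* Let $F$ be the event that $y_0,\dots,y_n\le0$. On $F$ we have $u'\le u+\min\{D,\zeta\}$. Outside $F$ some $y_s$ is positive, so Step 1 gives $u'\le\min\{D,\zeta\}$. Since $b'\ge(b+D)/16$,

$$H'\le2H\,\mathbf 1_F\frac b{b'}+32\zeta.\tag{A6}$$

Consider the first 32 blocks of $m:=514/a$ periods in the stage; they fit because $\alpha\ge2^{15}$. For a block starting at $j$, let $\tau$ be the first $i\ge0$ with $y_{j+i}>0$ or $y_{j+i}-y_j>255b$, truncated at $m$. Before $\tau$ each increment has conditional mean at least $ab$, while $y_{j+\tau}-y_j\le255b+2a\le257b$. Optional stopping gives $\mathbb E[\tau\mid\text{past}]\le257/a=m/2$. So $\tau=m$ has conditional probability at most $1/2$.

On $F\cap\{D\le255b\}$ we have $\tau=m$ in all 32 blocks. Given the history at the start of the stage, this event thus has probability at most $2^{-32}$. Moreover, $b/b'\le16$ always, and $b/b'\le1/16$ if $D>255b$. The conditional $L^4$ norm of $\mathbf 1_Fb/b'$ is therefore at most $1/16+16\cdot2^{-8}=1/8$. As $H$ is known at the start of the stage, (A6) yields

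$$\|H'\|\le\tfrac14\|H\|+32\|\zeta\|.\tag{A7}$$

*Step 3: the noise.* By (A4), the conditional variances of the martingale in $\zeta$ sum to at most $n(\sigma^2+u+\zeta)$. Let $e_k:=a+\sigma\sqrt a$. From (A3),

$$\|\zeta\|\le Ce_k+C\sqrt{a(\|u\|+\|\zeta\|)}.$$

All norms are finite, so the inequality of arithmetic and geometric means gives

$$\|\zeta\|\le\|u\|/99+Ce_k.\tag{A8}$$

Combining (A5), (A7) and (A8),

$$\|u'\|+\|H'\|\le\tfrac13(\|u\|+\|H\|)+Ce_k.$$

In stage 0 we have $u,H\le1\le e_0$, and always $e_k\le2e_{k+1}$. By induction, $\|u\|+\|H\|\le Ce_k$ in stage $k$. With (A4) and (A8) we obtain $\|L_k\|\le x+Ce_k$, for all $k$ and all $x\ge0$.

For a given $k$, take $x=\varepsilon^-_{2^k}$. By (3) and (4), $\sigma^2\le x(1+\Sigma/g(-x))=x^2/a$. By (5), $a\le x$. Hence $e_k\le2x$. □

**Proof of Lemma 2.** Put $\varepsilon:=\varepsilon^+_{2^k}$ and

$$p:=z_0^+,\qquad \xi:=a\max_{0\le j\le s\le n}\Big|\sum_{i=j}^{s-1}\eta_i\Big|,\qquad Z_k:=p+b+\xi+2L.$$

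By (A1), $z_{s+1}\le(1-a)z_s+ab+a\eta_s$. The sum $\sum_{j<s}(1-a)^{s-1-j}\eta_j$ is a convex combination of the sums $\eta_j+\dots+\eta_{s-1}$. Therefore

$$z_s\le(1-a)^sp+b+\xi,\tag{A9}$$

and in particular $|z_s|\le Z_k$. As in Peeters and den Boer (2022), summing the recursion expresses the loss through the iterates:

$$\frac1n\sum_{s<n}\ell(z_s)=b-\frac1n\sum_{s<n}z_s+\frac1\alpha\Big(z_0-z_n+a\sum_{s<n}\eta_s\Big)\le Z_k.$$

It remains to bound $\|Z_k\|$. We claim that $g(\varepsilon)\le V(z)(\varepsilon+z^++\ell(z))$ for all $z$. For $z\le0$ this follows from (3). For $z>0$ it follows from (2) and $g(\varepsilon)\le g(z+\varepsilon)\le g(z)+\varepsilon V(z)$.

Since $1+\Sigma/g(\varepsilon)=\varepsilon/a$, the claim and (A2) give

$$\mathbb E[\eta_s^2\mid\text{past}]\le\frac\varepsilon a\big(\varepsilon+|z_s|+\ell(z_s)\big).$$

These variances sum to at most $\alpha\varepsilon(\varepsilon+2Z_k)/a^2$. By (A3) and $a\le\varepsilon$,

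$$\|\xi\|\le C\varepsilon+C\sqrt{\varepsilon\|Z_k\|}.$$

Let $W:=p+4b$. We have $Z_k\le W+\xi+2L$, and $\|L\|\le C\varepsilon$ by Lemma 1 and (5). Hence

$$\|\xi\|\le\|W\|/20+C\varepsilon.\tag{A10}$$

By (A9) and $(1-a)^n\le e^{-\alpha}\le1/8$, we have $p'\le p/8+b+\xi$ and $D\le p+b+\xi+L$. The drift update then gives

$$W'\le\tfrac38W+\tfrac54\xi+\tfrac14L+2a,$$

so that $\|W'\|\le\frac7{16}\|W\|+C\varepsilon$.

In stage 0, $W\le5\le5\varepsilon_1^+$. Also $\varepsilon^+_{2^k}\le2\varepsilon^+_{2^{k+1}}$, because $t\varepsilon_t^+$ is nondecreasing. Since $7/16<1/2$, induction yields $\|W\|\le C\varepsilon$ in every stage. Together with (A10), this proves the lemma. □

**Proof of Lemma 3.** Let $\varepsilon:=\varepsilon_t^\pm$ and $x:=\varepsilon^\pm_{t/(2M^2)}\ge\varepsilon$. If $x\ge M\varepsilon$, the statement follows from the monotonicity of $f^\pm$.

For the plus sign this is always the case. Indeed, $y+\Sigma y/g(y)$ is increasing in $y>0$ by concavity of $g$, so (4) gives $tx^2/(2M^2)\ge t\varepsilon^2$.

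For the minus sign, first suppose $\ell(-x)\ge\varepsilon/2$. Then $f^-(M\varepsilon)\le M\varepsilon\le2Mf^-(x)$, as required. Otherwise, apply (2) with $z=-\varepsilon$ and $S=S_{\rho^*-x}$, and then (3):

$$g(-\varepsilon)\ge V(-x)\big(\varepsilon-\ell(-x)\big)\ge\frac{\varepsilon}{2x}\,g(-x).$$

Consequently,

$$\frac{tx}{2M^2}=1+\frac\Sigma{g(-x)}\ge\frac\varepsilon{2x}\Big(1+\frac\Sigma{g(-\varepsilon)}\Big)=\frac{t\varepsilon^2}{2x},$$

and again $x\ge M\varepsilon$. □

**Proof of Theorem 1.** In stage $k$, each period with $z_s\le0$ has loss at most $\ell(-L_k)=f^-(L_k)$. By Lemma 2, the other periods together have loss at most $n\min\{Z_k,\ell(Z_k)\}=nf^+(Z_k)$.

If $X\ge0$ and $\|X\|\le C\varepsilon_t^\pm$, then Markov's inequality and Lemma 3 give

$$\mathbb Ef^\pm(X)\le f^\pm(\varepsilon_t^\pm)+\sum_{i\ge1}f^\pm(2^i\varepsilon_t^\pm)\,\mathbb P(X>2^{i-1}\varepsilon_t^\pm)\le C\sum_{i\ge0}2^{-3i}\psi_{t/2^{2i+1}}.$$

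Let period $T$ belong to stage $K$, so that $2^K\le T$. Losses are nonnegative, so we may complete this stage. By Lemmas 1 and 2,

$$\Delta_\pi(T,v)\le C\sum_{i\ge0}2^{-3i}\sum_{k=0}^K2^k\psi_{2^{k-2i-1}}\le C\sum_{i\ge0}2^{1-i}\sum_{j=-\infty}^K2^j\psi_{2^j}.$$

The functions $f^\pm$ are constant on $[1,\infty)$, so (5) implies $\psi_t=\psi_1$ for $t\le1$. Since $\psi$ is nonincreasing, the inner sum is at most $2\sum_{t=1}^{2^K}\psi_t$. □

## APPENDIX B: PROOFS OF THE RESULTS IN SECTION 3.3

Suppose that $P'$ arises from $P$ by multiplying the weight of each option $i\in\{0\}\cup[N]$ by $1+\theta_i\ge c_0>0$. The likelihood ratio is then $(1+\theta_i)/(1+\mathbb E\theta_Y)$, where $Y\sim P(\cdot|S)$. Hence the Kullback–Leibler divergence satisfies

$$\mathrm{KL}\big(P'(\cdot|S)\,\|\,P(\cdot|S)\big)\le\chi^2(S)=\frac{\operatorname{Var}\theta_Y}{(1+\mathbb E\theta_Y)^2}\le\frac{\mathbb E\theta_Y^2}{c_0^2}.\tag{B1}$$

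**Proof of Lemma 4.** Write $\psi=\psi_t$. By (B1) and $t\varepsilon\ge15$,

$$\chi^2(S)\le\frac{4\lambda^2\Sigma}{V(S)}=\frac{196\,\gamma}{(t\varepsilon-1)V(S)}\le\frac{210\,\gamma}{t\varepsilon V(S)}.$$

It therefore suffices to prove

$$\ell(S)+\ell'(S)\ge\frac\psi6\max\Big\{1,\frac\gamma{\varepsilon V(S)}\Big\}.\tag{B2}$$

Let $\tilde V(S):=\sum_{i\in S\cup\{0\}}\tilde v_i\le\frac32V(S)$, and let $\rho^*+y$ be the optimal revenue under $v'$. Because $\sum_{i=0}^Nv_i\phi_i=0$, the argument leading to (1) and (2) gives

$$\max_S\tilde V(S)\big(r(S,v')-\rho^*\big)=\sum_{i=0}^N\tilde v_i\phi_i=\lambda\Sigma=\int_0^y\tilde V(S_{\rho^*+s})\,ds,\tag{B3}$$

$$\tilde V(S)\ell'(S)=\sum_{i\in S\triangle S_{\rho^*+y}}\tilde v_i|w_i-\rho^*-y|.\tag{B4}$$

*The plus sign.* By (B3), $y>0$ and $7\gamma\le\frac32g(y)$. Concavity gives $g(2\varepsilon)\le2\gamma$, so $y\ge2\varepsilon$. Let $m:=\sum_{i\in S\setminus S_{\rho^*+\varepsilon}}v_i$. Since $\tilde v_i\ge v_i$ for $i\in[N]$, (B4) and (1) imply

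$$V(S)\ell'(S)\ge\tfrac23\varepsilon m,\qquad V(S)\ell(S)\ge V(\varepsilon)\ell(\varepsilon)-\varepsilon m.$$

Therefore

$$V(S)\big(\ell(S)+3\ell'(S)\big)\ge V(\varepsilon)\ell(\varepsilon)+\varepsilon m.$$

The right side is at least $\psi(V(\varepsilon)+m)\ge\psi V(S)$. By (2) it is also at least $\gamma\ell(\varepsilon)/(\varepsilon+\ell(\varepsilon))\ge\gamma\psi/(2\varepsilon)$. This proves (B2).

*The minus sign.* Now $\psi=\ell(-\varepsilon)\le\varepsilon$. If $V(S)\ge2\gamma/\varepsilon$, then (2) gives $\ell(S)\ge\varepsilon-\gamma/V(S)\ge\psi/2$, and (B2) holds. If $V(S)<2\gamma/\varepsilon$, then (B2) follows from

$$V(S)\ell(S)+\tilde V(S)\ell'(S)\ge\gamma\psi/\varepsilon,\tag{B5}$$

which we verify in two cases.

Suppose $y\le-2\varepsilon$. Each $i\in S_{\rho^*-\varepsilon}\setminus S_{\rho^*}$ has $\tilde v_i=v_i$. It contributes at least $v_i(\rho^*-w_i)$ to the left side of (B5): through (1) if $i\in S$, and through (B4) otherwise. By (1) and (3), these contributions sum to $V(-\varepsilon)\psi\ge\gamma\psi/\varepsilon$.

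Suppose $y>-2\varepsilon$. Then (B3) gives

$$\tilde V(S)\ell'(S)\ge7\gamma-2\varepsilon\tilde V(S)\ge\gamma\ge\gamma\psi/\varepsilon.\qquad\square$$

**Proof of Theorem 2.** The bounds on $v'$ follow from $|\lambda\phi_i|\le1/2$. Draw the true vector uniformly from $\{v,v'\}$. Let $q_s$ be the posterior probability of $v'$ after $s$ periods, and let $B_s:=\mathbb E[q_s(1-q_s)]$. Since $(q_s)$ is a martingale, $B_0=1/4$ and $B_{s-1}-B_s=\mathbb E(q_s-q_{s-1})^2\ge0$.

Condition on the past and on $S_s=S$, and write $q=q_{s-1}$. By Bayes' rule, the conditional mean of $(q_s-q)^2$ is

$$q^2(1-q)^2\sum_i\frac{(P'(i|S)-P(i|S))^2}{(1-q)P(i|S)+qP'(i|S)}\le q(1-q)\chi^2(S).$$

The conditional expected loss is

$$(1-q)\ell(S)+q\ell'(S)\ge q(1-q)\big(\ell(S)+\ell'(S)\big).$$

Apply each of the two bounds in Lemma 4 and sum over $s\le t$. This gives

$$\frac{\Delta_\pi(t,v)+\Delta_\pi(t,v')}2\ge\frac{t\psi_t}6\max\Big\{B_t,\frac{1/4-B_t}{210}\Big\}\ge\frac{t\psi_t}{6\cdot844}.\qquad\square$$

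## APPENDIX C: PROOFS OF THE RESULTS IN SECTION 4

**Proof of Theorem 3.** *Upper bound.* The periods $t\le4/\delta^2$ contribute at most $8/\delta$ to $\sum_t\psi_t$.

For $t>4/\delta^2$, both radii are below $\delta$ by (5). Then $\ell(-\varepsilon_t^-)<\delta$, so this loss is zero. If $\psi_t>0$, it follows that $\ell(\varepsilon_t^+)\ge\delta$, and $g(\varepsilon_t^+)\ge\delta$ by (2). Now (4) gives

$$\psi_t\le\varepsilon_t^+\le\frac2{\delta t}.$$

By (3) we also have $\delta\le g(\varepsilon_t^+)\le\varepsilon_t^+/p_0$, which forces $t\le2/(p_0\delta^2)$. Summing $2/(\delta t)$ over $4/\delta^2<t\le\min\{T,2/(p_0\delta^2)\}$ and applying Theorem 1 proves the bound.

*Lower bound.* We adapt the two-armed bandit argument of Bubeck et al. (2013). Let $M:=1/(4p_0)-1$, so that $M\ge1/(8p_0)\ge1$. Let $v^\pm$ give options $0,1,2$ weights proportional to

$$\big(\tfrac12\mp2\delta,\ M,\ \tfrac12\pm2\delta\big).$$

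Then $r(\{2\},v^\pm)=\frac12\pm2\delta$, $r(\{1,2\},v^\pm)=\frac12\pm2\delta/(1+M)$, and $r(\{1\},v^\pm)<\frac12$. Both instances belong to Scenario 1. Offering product 1 loses at least $\delta$ under $v^+$, and withholding it loses at least $\delta$ under $v^-$. By (B1), the divergence per period is at most $C\delta^2$, and at most $C\delta^2/M$ when product 1 is offered.

Let $T':=\min\{T,\lceil M/\delta^2\rceil\}$, and let $J$ count the periods up to $T'$ in which product 1 is withheld. Put $X:=\delta(\Delta_\pi(T',v^-)+\Delta_\pi(T',v^+))$. By the chain rule, the laws of the first $T'$ periods satisfy

$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le C\delta^2\,\mathbb E_-J+C\delta^2T'/M\le C(X+1).$$

The Bretagnolle–Huber inequality (Tsybakov, 2009, lemma 2.6) states that $\mathbb P_-(A)+\mathbb P_+(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_-\|\mathbb P_+)}$ for every event $A$. With $A=\{J\ge T'/2\}$ it gives

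$$X\ge\tfrac14\delta^2T'e^{-C(X+1)}.$$

Since $\delta^2T'\ge1$, this implies $X\ge c\log(e+\delta^2T')$. Finally, $\delta^2T'\ge\min\{T\delta^2,1/(8p_0)\}$. □

**Proof of Theorem 4.** *(i)* By (1),

$$\ell(z)\le24|z|\,(|z|+1/N).\tag{C1}$$

With (5), this gives $\psi_t\le96/t+48/(N\sqrt t)$ for $t\ge1$. Apply Theorem 1.

*(ii)* For $\rho\in[1/4,3/4]$, let $F(\rho):=N^{-1}\sum_i(i/N-\rho)^+$. This function is 1-Lipschitz, and $1/32\le(1-\rho)^2/2\le F(\rho)\le3/4$. Set

$$v_i^\rho:=\frac{\rho}{NF(\rho)}\in\Big[\frac1{3N},\frac{24}N\Big].$$

The optimal revenue under $v^\rho$ is $\rho$, because $\sum_iv^\rho_i(w_i-\rho)^+=\rho$. By (B1), the divergence per period between $v^\rho$ and $v^{\rho'}$ is at most $C(\rho-\rho')^2$.

Let $e_{it}(\rho)$ be the probability under $v^\rho$ that $i\in S_t\triangle S_\rho$. By the chain rule and Pinsker's inequality, there is a universal $c_1\in(0,1/12]$ such that

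$$e_{it}(w_i-x)+e_{it}(w_i+x)\ge\tfrac12\quad\text{if } w_i\in[\tfrac13,\tfrac23]\text{ and }0<x\le c_1/\sqrt t.\tag{C2}$$

At least $N/6$ products have $w_i\in[1/3,2/3]$. By (1) and $V(S)\le25$, the expected loss in period $t$ under $v^\rho$ is at least

$$\frac1{75N}\sum_i|w_i-\rho|\,e_{it}(\rho).\tag{C3}$$

Fix one such product and take $x=c_1/\sqrt T$. Summing (C3) over $t$ and using (C2), one of the instances $\rho=w_i\pm x$ has regret at least $c\sqrt T/N$.

Next, by (C2), the integral of (C3) over $\rho\in[1/4,3/4]$ is at least

$$\frac1{450}\int_0^{c_1/\sqrt t}\frac x2\,dx=\frac ct.$$

So some instance has regret at least $c\log T$. The larger of the two bounds is at least their average.

*(iii)* Fix $v$ in Scenario 2 and any $v'\in[0,\infty)^N$, with optimal revenue $\rho'$, loss $\ell'$ and choice probabilities $P'$. Put $S:=S_{\rho^*}$, $S':=S_{\rho'}$ and $d:=|\rho'-\rho^*|$.

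If $d\le1/N$, always offer $S'$. By (C1), the regret is at most $48T/N^2\le48$ under $v$, and it is zero under $v'$. Assume from now on that $d>1/N$, so that $\ell(S')\le48d^2$.

For an assortment $A$, let $h(A):=1-\sum_i\sqrt{P(i|A)P'(i|A)}$. The total variation distance between the two choice distributions is at most $\sqrt{2h(A)}$. Let $I$ be the smaller and $U$ the larger of the nested sets $S$ and $S'$.

The set $I$ is optimal for the vector with the larger optimal revenue, so its two expected revenues differ by at least $d$. On $U$, consider the statistic $(w_Y-\rho')^+-\rho'\mathbf 1\{Y=0\}$. It has mean zero under $v'$, and its mean under $v$ has absolute value $g(\rho'-\rho^*)/V(U)\ge d/25$. Therefore

$$h(I)\ge cd^2,\qquad h(U)\ge cd^2.$$

Let $\beta$ be the probability under $v'$ that a customer who is offered $U$ buys from $U\setminus I$. Under $v$ this probability is at most $48d$, so $\beta\le48d+\sqrt{2h(U)}\le C\sqrt{h(U)}$. Applying (1) to $v'$ gives

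$$\ell'(S)\le\min\Big\{1,\frac{d\beta}{1-\beta}\Big\}\le2d\beta+4\beta^2\le Ch(U).$$

Hence $\kappa:=\ell(S')/h(S')$ and $\kappa':=\ell'(S)/h(S)$ satisfy $\kappa\kappa'\le C$. If either is zero, one assortment is optimal for both vectors. Otherwise let $\vartheta:=\sqrt{\kappa/\kappa'}$.

For a history $\omega$, let $\Lambda(\omega)$ and $\Lambda'(\omega)$ be its likelihoods under $v$ and $v'$. Consider the policy that offers $S(\omega):=S'$ if $\Lambda'(\omega)\ge\vartheta^2\Lambda(\omega)$, and $S(\omega):=S$ otherwise. The sum of $\sqrt{\Lambda\Lambda'}$ over the one-step extensions of $\omega$ equals $\sqrt{\Lambda(\omega)\Lambda'(\omega)}\,(1-h(S(\omega)))$. Telescoping over all histories of length less than $T$ gives

$$\sum_\omega\sqrt{\Lambda(\omega)\Lambda'(\omega)}\;h(S(\omega))\le1.$$

Where $S'$ is offered, $\sqrt{\Lambda\Lambda'}\ge\vartheta\Lambda$, so the regret under $v$ is at most $\kappa/\vartheta$. Where $S$ is offered, $\sqrt{\Lambda\Lambda'}\ge\Lambda'/\vartheta$, so the regret under $v'$ is at most $\vartheta\kappa'$. Both bounds equal $\sqrt{\kappa\kappa'}\le C$. □
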